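# A short proof of the integrated square error formula for wavelet estimators of a counting process intensity

Claude

*Autonomous unpublished manuscript*

Patil and Wood (2004) gave an asymptotic formula for the integrated square error of a thresholded wavelet estimator in the multiplicative intensity model. We give a short proof which takes from martingale theory only the isometry and the exponential supermartingale. The intensity is piecewise smooth, and the conditions on the risk process and tuning parameters are theirs, except that their sample path assumption is dropped and the threshold constant may be smaller. The formula holds if and only if an explicit term, due to the end-points and break points of the intensity, is negligible. The term is negligible under the end-point bound that the original proof uses tacitly. It is also negligible when enough levels are used and the threshold has the usual order. Two examples show that the printed statements need such a proviso.

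*Keywords:* boundary effect; counting process; exponential supermartingale; integrated square error; wavelet thresholding

## 1. Introduction

A thresholded wavelet estimator adapts to local irregularities of its target, and yet its mean integrated square error can be split into variance and squared bias much as for a kernel estimator. Hall and Patil (1995) obtained a formula of this kind for densities, and Li (2002) for hazard rates under censoring. In the multiplicative intensity model of Aalen (1978), kernel estimators go back to Ramlau-Hansen (1983). The wavelet formula in that model is due to Patil and Wood (2004), referred to below as PW. It reads

$$
\mathrm E\left|\int(\hat\alpha_n-\alpha)^2-A_n\right|=o(\rho_n), \tag{1.1}
$$

where, in the notation of Section 2,

$$
A_n=\frac pn\int_0^1\frac{\alpha}{u}+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int_0^1(\alpha^{(r)})^2,\qquad \rho_n=\frac pn+p^{-2r}.
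$$

Later work includes oracle inequalities for model selection (Reynaud-Bouret 2006), for Poisson thresholding (Reynaud-Bouret and Rivoirard 2010) and for the Lasso (Hansen *et al.* 2015). These bound the error up to constant or logarithmic factors, and so do not give (1.1). The only earlier proof of (1.1) known to us is that of PW. It uses a Rosenthal inequality for point processes, an exponential inequality of Courbot, a construction with four counting processes which compares covariances of squared coefficients with Poisson ones, and a calculation with a bivariate Poisson generating function.

We dispense with all four. First, we switch off the stochastic integrals at the instants when the risk process is far from its mean. The change is negligible in mean square, and one exponential moment bound then gives every tail and moment estimate that is needed. Second, compensated squares of integrals over disjoint time intervals are exactly orthogonal. No covariance therefore has to be approximated.

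One point about the statement must be made plainly. Read literally, PW's Theorem 2.1 is false, because it overlooks the end-points of the observation interval. Their Theorem 2.2, on piecewise smooth intensities, fails for certain very large thresholds. Under hypotheses implied by those of either theorem, we prove (1.1) with one explicit non-negative term added to $A_n$. Thus (1.1) itself holds exactly when that term is negligible. This includes the whole of PW's Theorem 2.1 under the end-point bound on which their proof relies.

Section 2 contains the results and the two counterexamples. Two lemmas are proved in Section 3, and the theorems in Section 4.

## 2. Main results

### 2.1. Wavelet transform

Let $\phi$ and $\psi$ be bounded father and mother wavelets that vanish outside $[-\nu_1,\nu_2]$. For an integer $r\ge1$, suppose that $\int y^k\psi(y)\,\mathrm dy=0$ for $0\le k<r$, and put $\kappa=(r!)^{-1}\int y^r\psi(y)\,\mathrm dy$. With $p>0$ and $p_i=2^ip$, the functions

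$$
\phi_j(t)=p^{1/2}\phi(pt-j),\qquad \psi_{ij}(t)=p_i^{1/2}\psi(p_it-j),\qquad i\ge0,\ j\in\mathbb Z,
$$

are an orthonormal basis of $L^2(\mathbb R)$. Write $I_{ij}=[(j-\nu_1)/p_i,(j+\nu_2)/p_i]$. Then $\psi_{ij}$ vanishes outside $I_{ij}$, and $\phi_j$ outside $I_{0j}$.

### 2.2. Wavelet-based estimators

For each $n$, let $N=N_n$ be a counting process on $[0,1]$, on a filtered space satisfying the usual conditions. Its intensity is $\alpha Y$, where $\alpha\ge0$ is deterministic and $Y=Y_n$ is observed. Put

$$
M(t)=N(t)-\int_0^t\alpha Y,\qquad J=I(Y>0),
$$

and interpret $0/0$ as $0$. We set $\alpha=0$ outside $[0,1]$ and make the following smoothness assumption.

**(S)** There is a finite set $\mathcal D$, with $\{0,1\}\subseteq\mathcal D\subset[0,1]$, such that between consecutive points of $\mathcal D$ the derivative $\alpha^{(r-1)}$ exists and is absolutely continuous, and $\alpha^{(r)}$ is bounded and piecewise continuous.

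The coefficients $b_j=\int\alpha\phi_j$ and $b_{ij}=\int\alpha\psi_{ij}$ are estimated by

$$
\hat b_j=\int_0^1\phi_j\frac JY\,\mathrm dN,\qquad \hat b_{ij}=\int_0^1\psi_{ij}\frac JY\,\mathrm dN .
$$

Call the pair $(i,j)$ *kept* if $i<q$ and $|\hat b_{ij}|>\delta$. The estimator is

$$
\hat\alpha_n=\sum_j\hat b_j\phi_j+\sum_{\text{kept}}\hat b_{ij}\psi_{ij},
$$

where $p$, $q$ and $\delta$ are deterministic and depend on $n$. The square error is integrated over $\mathbb R$, as in PW's use of Parseval's identity, unless limits are shown.

Call $(i,j)$ *singular* if $I_{ij}$ meets $\mathcal D$, and *regular* otherwise. Each level $i$ has at most $(\nu_1+\nu_2+1)\,\#\mathcal D$ singular pairs. The extra term mentioned in the introduction is

$$
S_n=\sum_{\text{singular, not kept}}b_{ij}^2 .
$$

### 2.3. The $Y$ process

We use the first four assumptions of PW.

**(A1)** $Y_n$ is predictable.

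**(A2)** $Y_n$ takes its values in $\{0\}\cup[\epsilon_0,\infty)$, for a fixed $\epsilon_0>0$.

**(A3)** $u(t)=\mathrm EY_n(t)/n$ is a fixed continuous, strictly positive function on $[0,1]$.

**(A4)** $\sup_t\mathrm E|n^{-1}Y_n(t)-u(t)|^\gamma=O(n^{-\gamma/2})$ for every $\gamma>0$.

Only the case $\gamma=8$ of (A4) is needed.

### 2.4. Main results

Put

$$
C_*=2\left\{\frac r{2r+1}\,\sup_{[0,1]}\frac\alpha u\right\}^{1/2}.
$$

**Theorem 2.1.** *Let the wavelets be as in Section 2.1, and assume* (S) *and* (A1)–(A4). *Suppose that*

$$
p\to\infty,\qquad q\to\infty,\qquad p_q\delta^2\to0,\qquad p^{2r+1}\delta^2\to\infty, \tag{2.1}
$$

*and that*

$$
\delta\ge C(n^{-1}\log n)^{1/2}\quad\text{for a constant } C>C_* . \tag{2.2}
$$

*Then*

$$
\mathrm E\left|\int(\hat\alpha_n-\alpha)^2-A_n-S_n\right|=o(\rho_n). \tag{2.3}
$$

**Theorem 2.2.** *Under the same assumptions,* (1.1) *holds if and only if* $\mathrm ES_n=o(\rho_n)$. *In particular, it holds in each of the following cases:*

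(a) *$b_{ij}=O(p_i^{-r-1/2})$ uniformly over the singular pairs;*

(b) *$p_q^{2r+1}n^{-2r}\to\infty$ and $\delta^2\log n=o(\rho_n)$.*

*Whenever* (1.1) *holds, it also holds with the square error integrated over* $[0,1]$ *only.*

By considering $p\ge n^{1/(2r+1)}$ and $p<n^{1/(2r+1)}$ separately, and by (2.1) and (2.2), we always have

$$
\rho_n\ge n^{-2r/(2r+1)},\qquad p_q=o(n),\qquad q=O(\log n). \tag{2.4}
$$

**Remark 2.1** *The threshold constant.* PW also assume, as their (A5), that for some $\lambda_0>0$ the probability that $Y_n/n$ ever falls below $\lambda_0$ is $O(n^{-1})$. They require $C>C_0$, where $C_0$ is $C_*$ with $u$ replaced by $\lambda_0$. Since $Y_n(t)/n\to u(t)$ in probability, (A5) forces $\lambda_0\le\inf u$. Hence $C_*\le C_0$, and their hypotheses imply ours.

**Remark 2.2** *Smooth intensities.* PW's Theorem 2.1 concerns $\mathcal D=\{0,1\}$. Their display (4.8) asserts the bound in (a) for the end-point coefficients, and their Steps 2–4 depend on it. Case (a) is therefore their theorem with this premise made explicit, and with no further restriction on $p$, $q$ or $\delta$.

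The premise holds if $\alpha,\dots,\alpha^{(r-1)}$ vanish at $0$ and $1$, since (3.5) below then applies to every pair. It also holds for Haar wavelets with integer $p$, whatever the end values. It does not follow from smoothness on $[0,1]$ alone, and without it (1.1) can fail (Example 1).

**Remark 2.3** *Arbitrary end values and jumps.* These are covered by (b). Its first condition is the one added in PW's Theorem 2.2. Together with (2.1) it already gives $\delta^2=o(\rho_n)$, so the second condition asks only for a further logarithmic factor. That condition is automatic when $\delta$ has order $(n^{-1}\log n)^{1/2}$, but it cannot be omitted in general (Example 2).

### 2.5. Two examples

The examples play no part in the proofs. In both, $Y_n\equiv n$, so that $N$ is Poisson and (A1)–(A5) hold with $\lambda_0=1$. We take Haar wavelets ($r=1$), $\alpha=I_{[0,a]}$ and $p\asymp n^{1/3}$, so that $A_n\asymp\rho_n\asymp n^{-2/3}$.

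At level $i$, only the coefficient with $j=\lfloor p_ia\rfloor$ can be non-zero. It equals

$$
\beta_i=p_i^{-1/2}\operatorname{dist}(p_ia,\mathbb Z),
$$

and its estimator is unbiased with variance at most $1/n$.

**Example 1.** Let $a=1$, $p=\lfloor n^{1/3}\rfloor+\frac13$, $q=\lfloor\log\log n\rfloor$ and $\delta=2(n^{-1}\log n)^{1/2}$. The printed hypotheses of PW's Theorem 2.1 hold. But $\beta_i^2=1/(9p_i)$, so the square error is at least $1/(9p_q)\ge1/(9p\log n)$, and (1.1) fails.

Integrating over $[0,1]$ does not help. By Chebyshev's inequality, the estimates of $\beta_0,\dots,\beta_{q-1}$ are all kept with probability $1-O(p_q/n)$. In that event, on the level-$q$ cell $H$ containing $1$, the estimator equals the histogram value $p_qN(H)/n$. This variable has mean $\frac13$ or $\frac23$ and variance $o(1)$. At least a third of $H$ lies in $[0,1]$, so the error there exceeds $1/(48p_q)$ with probability tending to one.

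**Example 2.** Let $a=\frac12$, $m=\lfloor\log\log n\rfloor$ and $Q=\lfloor\log_2(n^{1/3}m^{1/2})\rfloor$, so that $2^m=o(Q)$. Take

$$
\frac p2=\lfloor n^{1/3}\rfloor+\sum_{l=1}^m2^{2^l-Q},\qquad q=Q-\lfloor\tfrac14\log_2m\rfloor,\qquad \delta^2=\frac{16}{p_Q}.
$$

Then $p_q\asymp n^{2/3}m^{1/4}$ and $\delta^2\asymp n^{-2/3}m^{-1/2}$, so the hypotheses of PW's Theorem 2.2 hold.

Let $n$ be large and $i=Q-2^k$, where $m/2\le k\le m$. The fractional part of $p_i/2$ is $\sum_{l<k}2^{2^l-2^k}$, which lies between $2^{-2^{k-1}}$ and twice that number. Hence $\delta/4\le\beta_i\le\delta/2$, and the corresponding pair is kept with probability at most $4/(n\delta^2)\to0$. The mean square error is therefore at least $\{1-o(1)\}m\delta^2/32\asymp m^{1/2}n^{-2/3}$, and (1.1) fails. Here $\hat\alpha_n$ vanishes outside $[0,1]$, so the range of integration is immaterial.

## 3. Auxiliary results

### 3.1. Two martingale facts

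Let $h$ be bounded and predictable, and put $X(t)=\int_0^th\,\mathrm dM$. Since $\mathrm E\int_0^1\alpha Y<\infty$, the standard isometry (Andersen *et al.* 1993, Chapter II) states that $X$ is a square-integrable martingale and that

$$
X(t)^2-\int_0^th^2\alpha Y\quad\text{is a martingale.} \tag{3.1}
$$

The second fact is

$$
\mathrm E\exp\left\{X(1)-\int_0^1(e^h-1-h)\,\alpha Y\right\}\le1 . \tag{3.2}
$$

Indeed, $L(t)=\exp\{\int_0^th\,\mathrm dN-\int_0^t(e^h-1)\alpha Y\}$ satisfies $\mathrm dL=L(t-)(e^h-1)\,\mathrm dM$ path by path. It is thus a positive local martingale starting at $1$, and $\mathrm EL(1)\le1$. This device is classical; see Brémaud (1981), and Hansen *et al.* (2015, Section 3) for its use in tail bounds.

### 3.2. Two lemmas

From now on the assumptions of Theorem 2.1 are in force and $n$ is sufficiently large. Since $C>C_*$, we may fix $\sigma>0$ such that

$$
\sigma^2>\sup\frac\alpha u\qquad\text{and}\qquad c:=2\sigma\left(\frac r{2r+1}\right)^{1/2}<C .
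$$

Put $\tau=c(n^{-1}\log n)^{1/2}$, so that $\tau<\delta$.

Let $f$ be one of the functions $\phi_j$, or $\psi_{ij}$ with $i<q$. Let $\xi$ be the corresponding error, $\xi_j=\hat b_j-b_j$ or $\xi_{ij}=\hat b_{ij}-b_{ij}$. Define the predictable indicator

$$
G(t)=I\{|n^{-1}Y(t)-u(t)|\le n^{-1/4}\},
$$

and set

$$
Z=\int_0^1f\,\frac GY\,\mathrm dM,\qquad V=\int_0^1f^2\alpha\,\frac GY .
$$

**Lemma 3.1.** *Uniformly in $f$:*

(i) $\mathrm E(\xi-Z)^2=O(n^{-2})$;

(ii) $\mathrm E\,|nV-\int_0^1f^2\alpha/u|=O(n^{-1/4})$;

(iii) $\mathrm Ee^{sZ}\le\exp\{\sigma^2s^2/(2n)\}$ *whenever* $|s|\le n\tau/\sigma^2$;

(iv) $\mathrm EZ^4=O(n^{-2})$ *and* $\mathrm E\xi^2=O(n^{-1})$.

**Proof.** Markov's inequality and (A4), with $\gamma=8$, give

$$
\sup_tP\{G(t)=0\}=O(n^{-2}). \tag{3.3}
$$

Since $\inf u>0$, we have $G\le J$ and

$$
nG/Y=G/u+O(n^{-1/4}), \tag{3.4}
$$

where the remainder has a deterministic bound that is uniform in $t$.

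(i) Substituting $\mathrm dN=\mathrm dM+\alpha Y\,\mathrm dt$ gives

$$
\xi-Z=\int_0^1f\,\frac{J-G}Y\,\mathrm dM-\int_0^1f\alpha(1-J).
$$

By (3.1) and (A2), the first term has mean square at most $\epsilon_0^{-1}\int_0^1f^2\alpha\,\mathrm E(1-G)$. By the Cauchy–Schwarz inequality, the second has mean square at most $\int_0^1\alpha^2\,\mathrm E(1-G)$. Both are $O(n^{-2})$ by (3.3).

(ii) Multiply (3.4) by $f^2\alpha$, integrate, and use (3.3).

(iii) Take $h=sfG/Y$. By (3.4), $|h|\le\eta_n$ for a deterministic $\eta_n=O(\tau p_q^{1/2})$, which tends to zero by (2.1). Using $e^h-1-h\le\frac12h^2e^{|h|}$ and (3.4) again, we get

$$
\int_0^1(e^h-1-h)\,\alpha Y\le\tfrac12e^{\eta_n}s^2V\le\frac{s^2}{2n}\,e^{\eta_n}\left\{\sup\frac\alpha u+O(n^{-1/4})\right\}\le\frac{\sigma^2s^2}{2n}.
$$

Now apply (3.2).

(iv) The values $s=\pm n^{1/2}$ are allowed in (iii), and $x^4\le24\cosh x$. Hence $n^2\mathrm EZ^4\le24e^{\sigma^2/2}$. The bound for $\xi$ follows from this and (i). □

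The second lemma is deterministic. It rests on the familiar Peano kernel form of the vanishing moment conditions.

**Lemma 3.2.** *Uniformly over regular pairs, $b_{ij}=O(p_i^{-r-1/2})$. Moreover, uniformly in $i\ge0$,*

$$
p_i^{2r}\sum_{j:\,(i,j)\text{ regular}}b_{ij}^2\ \longrightarrow\ \kappa^2\int_0^1(\alpha^{(r)})^2 .
$$

**Proof.** Let $\Psi(y)=\int_y^\infty(x-y)^{r-1}\psi(x)\,\mathrm dx/(r-1)!$, so that $\Psi^{(r)}=(-1)^r\psi$ almost everywhere. The moment conditions show that $\Psi$ vanishes outside $[-\nu_1,\nu_2]$ and that $\int\Psi=\kappa$. For a regular pair, $r$ integrations by parts give

$$
p_i^{r+1/2}\,b_{ij}=\int\Psi(y)\,\alpha^{(r)}\!\left(\frac{y+j}{p_i}\right)\mathrm dy, \tag{3.5}
$$

which proves the first claim.

Consider the step function whose value on $[j/p_i,(j+1)/p_i)$ is (3.5) if $(i,j)$ is regular, and zero otherwise. The integral of its square is the left-hand side of the second claim. These functions are uniformly bounded and vanish outside a fixed bounded interval. As $p_i\to\infty$, they converge to $\kappa\alpha^{(r)}(t)$ at every $t\notin\mathcal D$ where $\alpha^{(r)}$ is continuous. Dominated convergence gives the limit. It is uniform in $i$ because the step function depends on $(n,i)$ only through $p_i$, and $p_i\ge p\to\infty$. □

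## 4. Proofs of theorems

**Proof of Theorem 2.1.** As in Hall and Patil (1995) and PW, we begin with Parseval's identity and separate the singular pairs. This gives

$$
\int(\hat\alpha_n-\alpha)^2=S_n+T_1+T_2+T_3+T_4,
$$

where

$$
T_1=\sum_j\xi_j^2,\qquad T_2=\sum_{\text{regular}}b_{ij}^2,\qquad T_3=\sum_{\text{regular, kept}}(\xi_{ij}^2-b_{ij}^2),\qquad T_4=\sum_{\text{singular, kept}}\xi_{ij}^2 .
$$

Indices whose intervals miss $[0,1]$ contribute nothing, and we omit them. This leaves $O(p)$ terms in $T_1$, and $O(p_q)$ pairs with $i<q$.

*Step 1: the variance term.* Let $Z_j$ and $V_j$ correspond to $f=\phi_j$, and put $D_j=Z_j^2-V_j$. By Lemma 3.1(i), (iv) and the Cauchy–Schwarz inequality, $\mathrm E|\xi_j^2-Z_j^2|=O(n^{-3/2})$. Together with Lemma 3.1(ii), this gives

$$
\mathrm E\left|T_1-\sum_jD_j-\frac1n\sum_j\int\phi_j^2\,g\right|=O(pn^{-5/4}),
$$

where $g=\alpha/u$ on $[0,1]$ and $g=0$ elsewhere.

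By (3.1), $D_j$ is the final value of a martingale which is zero before the time interval $I_{0j}$ and constant after it. If $k-j>\nu_1+\nu_2$, then $I_{0j}$ ends before $I_{0k}$ begins, and conditioning at the end of $I_{0j}$ gives $\mathrm ED_jD_k=0$. Only $O(p)$ pairs $(j,k)$ remain. Also $\mathrm ED_j^2=O(n^{-2})$, by Lemma 3.1(iv) and (3.4). Hence

$$
\mathrm E\Big(\sum_jD_j\Big)^2=O(pn^{-2})=o(p^2n^{-2}).
$$

Finally, $g$ is Riemann integrable, so bounded convergence gives

$$
\frac1p\sum_j\int\phi_j^2\,g=\int\phi(y)^2\left\{\frac1p\sum_jg\!\left(\frac{y+j}p\right)\right\}\mathrm dy\ \longrightarrow\ \int_0^1\frac\alpha u .
$$

The last three displays show that $\mathrm E|T_1-n^{-1}p\int_0^1\alpha/u|=o(p/n)$.

*Step 2: the bias term.* Summing Lemma 3.2 over $i\ge0$ gives

$$
T_2=\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int_0^1(\alpha^{(r)})^2+o(p^{-2r}).
$$

*Step 3: regular pairs that are kept.* We bound their contribution by the soft-thresholded noise, a quantity familiar from Donoho and Johnstone (1994). Let $\theta=c/C<1$, so that $\tau\le\theta\delta$. By Lemma 3.2 and $p^{2r+1}\delta^2\to\infty$, every regular pair has $|b_{ij}|\le(1-\theta)\delta/2$. If such a pair is kept, then $|\xi_{ij}|>(1+\theta)\delta/2$. It follows that $|\xi_{ij}|\ge|b_{ij}|$ and $|\xi_{ij}|-\tau\ge|\xi_{ij}|(1-\theta)/(1+\theta)$. Therefore

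$$
0\le T_3\le\left(\frac{1+\theta}{1-\theta}\right)^2\sum_{i<q}\sum_j(|\xi_{ij}|-\tau)_+^2 .
$$

Take $s=n\tau/\sigma^2$, which exceeds $n^{1/2}$. Since $x_+^2\le2s^{-2}e^{sx}$, Lemma 3.1(iii), applied at $s$ and $-s$, gives

$$
\mathrm E(|Z|-\tau)_+^2\le4s^{-2}\exp\left(-\frac{n\tau^2}{2\sigma^2}\right)\le\frac4n\,n^{-2r/(2r+1)} .
$$

Moreover, $(|\xi|-\tau)_+^2\le2(|Z|-\tau)_+^2+2(\xi-Z)^2$. By Lemma 3.1(i) and (2.4),

$$
\mathrm E|T_3|=O\!\left\{\frac{p_q}n\left(n^{-2r/(2r+1)}+n^{-1}\right)\right\}=o(\rho_n).
$$

*Step 4: singular pairs that are kept.* There are $O(q)$ singular pairs with $i<q$. By Lemma 3.1(iv) and (2.4), $\mathrm ET_4=O(q/n)=o(\rho_n)$.

The four steps together prove (2.3). □

**Proof of Theorem 2.2.** Since $S_n\ge0$, (2.3) and the triangle inequality give

$$
\mathrm E\left|\int(\hat\alpha_n-\alpha)^2-A_n\right|=\mathrm ES_n+o(\rho_n),
$$

which proves the equivalence.

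Each level has a bounded number of singular pairs. In case (a), therefore, $S_n=O(\sum_ip_i^{-2r-1})=O(p^{-2r-1})=o(\rho_n)$.

For case (b), boundedness of $\alpha$ gives $b_{ij}^2=O(p_i^{-1})$, so the levels $i\ge q$ contribute $O(p_q^{-1})$ to $S_n$. A pair with $i<q$ that is not kept has $b_{ij}^2\le2\delta^2+2\xi_{ij}^2$. By Lemma 3.1(iv) and (2.2),

$$
\mathrm ES_n=O(p_q^{-1}+q\delta^2),
$$

and this is $o(\rho_n)$ by (b) and (2.4).

For the last assertion, note that outside $[0,1]$ the function $\hat\alpha_n-\alpha$ agrees with the part of its wavelet expansion whose intervals contain $0$ or $1$. The squared norm of that part is at most $S_n+T_4$ plus a bounded number of terms $\xi_j^2$. Its expectation is $o(\rho_n)$ whenever $\mathrm ES_n=o(\rho_n)$. □

## References

Aalen, O.O. (1978) Nonparametric inference for a family of counting processes. *Ann. Statist.*, **6**, 701–726.

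Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993) *Statistical Models Based on Counting Processes.* New York: Springer-Verlag.

Brémaud, P. (1981) *Point Processes and Queues: Martingale Dynamics.* New York: Springer-Verlag.

Donoho, D.L. and Johnstone, I.M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Hall, P. and Patil, P. (1995) Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.*, **23**, 905–928.

Hansen, N.R., Reynaud-Bouret, P. and Rivoirard, V. (2015) Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, **21**, 83–143.

Li, L. (2002) Hazard rate estimation for censored data by wavelet methods. *Comm. Statist. Theory Methods*, **31**. doi:10.1081/STA-120004191.

Patil, P.N. and Wood, A.T.A. (2004) Counting process intensity estimation by orthogonal wavelet methods. *Bernoulli*, **10**, 1–24.

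Ramlau-Hansen, H. (1983) Smoothing counting process intensities by means of kernel functions. *Ann. Statist.*, **11**, 453–466.

Reynaud-Bouret, P. (2006) Penalized projection estimators of the Aalen multiplicative intensity. *Bernoulli*, **12**, 633–661.

Reynaud-Bouret, P. and Rivoirard, V. (2010) Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Statist.*, **4**, 172–238.
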